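\documentclass[11pt]{article}
\usepackage[scale=0.85]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\qedsymbol}{Q.E.D.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Aiming a Continuous Time Random Walk:\\
a Critical Order for Fractional Hamilton Jacobi Bellman Equations with Intensity Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask by how much control can raise the probability that a continuous time random walk (CTRW) ends on a small target. The waiting times are $\beta$-stable, the jumps are isotropic $\alpha$-stable in $\R^d$, and the control is the jump intensity, which ranges over $[1,K]$. For the fractional Hamilton Jacobi Bellman (HJB) equation of the scaling limit, and starting points at the typical distance from the target, we find the optimal probability up to constant factors. If $\beta\le\beta_c=\alpha/(\alpha+\min(d,\alpha))$, then for every $K$ control gains only a bounded factor. If $\beta>\beta_c$, there is a critical ratio $K_c>1$: the gain is bounded for $K<K_c$, logarithmic for $K=K_c$, and a power of the time horizon for $K>K_c$. For Gaussian jumps on the line $\beta_c=2/3$. The walk before the limit has the same power exponents.
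\end{abstract}

\section{Introduction}

\subsection{Plan}

We take the controlled CTRW and the fractional HJB equation of Kolokoltsov and Veretennikova \cite{KV}, and let the terminal pay-off be concentrated near one point. For an ordinary random walk, any freedom in choosing the variance of the steps changes the power at which such a pay-off decays \cite{GPZ,AZ}. We show that with heavy-tailed waiting times this effect has a threshold in the amount of freedom, and that it is absent altogether when $\beta\le\beta_c$.

Sections 2 and 3 set up the process and its dynamic programming (DP) equation. Section 4 states the main theorem and compares it with earlier work. In Section 5 we write the DP equation over one change of scale. In Sections 6 and 7 we solve the eigenvalue problem that it generates and study the eigenvalue. Section 8 turns this into two-sided bounds for the pay-off. We then describe the critical curve $K_c(\beta)$ in Section 9, and return to the walk before the limit in Section 10.

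\subsection{Notation}

\begin{itemize}
\item $d\ge1$, $\alpha\in(0,2]$, $\beta\in(0,1)$, $K\in[1,\infty)$, and
\[
H=\beta/\alpha,\qquad \chi=\min(d,\alpha),\qquad \beta_c=\alpha/(\alpha+\chi).
\]
\item $B_N$ is the open ball of radius $N$ about the origin, and $\R^d_*=\R^d\setminus\{0\}$.
\item $\omega(x)=\min(|x|^{-d+\rho},|x|^{-d-\rho})$ is an integrable weight, where $\rho\in(0,\chi)$ is arbitrary and fixed.
\item $\psi(y)=(1+|y|^2)^{-(d+\alpha)/2}$.
\item $\B$ is the cone of Borel functions $F\ge0$ on $\R^d_*$ with $\|F\|=\sup F/\omega<\infty$, and $\|F\|_1=\int F$.
\item $F^{[\kappa]}(t,y)=t^{-\kappa}F(t^{-H}y)$ for $t>0$, and $F^{[\kappa]}(t,y)=0$ for $t\le0$.
\item $c,C$ are positive constants that may change from line to line. They may depend on the parameters, including $K$, and on the terminal pay-off, but not on time, position or control. We write $f\asymp g$ if $cg\le f\le Cg$.
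\end{itemize}

\section{Fractional calculus and stable processes}

The facts in this section are classical; see \cite{Be,BG,La,MS}. Put $c_\beta=\beta/\Gamma(1-\beta)$. If a smooth function $f$ on $[0,\infty)$ is extended by $f(0)$ to the negative half-line, its Caputo derivative is
\[
D_t^{*\beta}f(t)=c_\beta\int_0^\infty\bigl(f(t)-f(t-r)\bigr)\frac{dr}{r^{1+\beta}}.
\]
Thus $-D_t^{*\beta}$ generates the process $R_s=t-X_s$, where $X$ is the stable subordinator with L\'evy measure $c_\beta r^{-1-\beta}dr$. We construct $X$ for all $\beta$ at once, as
\begin{equation}\label{poisson}
X_s=\sum_{s_i\le s}\bigl(\Gamma(1-\beta)x_i\bigr)^{-1/\beta},
\end{equation}
where $(s_i,x_i)$ is a Poisson process of unit intensity on $(0,\infty)^2$. The filtration of $X$ then does not depend on $\beta$.

Let $\sigma_v=\inf\{s:R_s\le v\}$ and $\zeta=\zeta_t=\sigma_0$. The variable $\zeta_t$ has the law of $t^\beta\zeta_1$ and has all exponential moments. A given level is almost surely jumped over. For $t=1$ and $0<v<1$, the density of $R_{\sigma_v}$ at $r<v$ is $\pi^{-1}\sin(\pi\beta)(1-v)^\beta(v-r)^{-\beta}(1-r)^{-1}$. Euler's integral gives
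\begin{equation}\label{harm}
\E\bigl[R_{\sigma_v}^{\beta-1};\,R_{\sigma_v}>0\bigr]=1 .
\end{equation}

Let $Z$ be the L\'evy process in $\R^d$ with generator $L=-(-\Delta)^{\alpha/2}$, independent of $X$. Its density $p_a$ at time $a$ is positive, smooth and radially decreasing, and
\begin{equation}\label{heat}
p_a(z)=a^{-d/\alpha}p_1(a^{-1/\alpha}z)\le C\min\bigl(a^{-d/\alpha},\,a|z|^{-d-\alpha}\bigr).
\end{equation}
The function $G_0(x)=|x|^{\chi-d}$ is excessive for $Z$. If $\mathfrak t$ is the first time at which $x+Z$ is in a closed ball of positive radius about the origin, then
\begin{equation}\label{bal}
\E\bigl[G_0(x+Z_{\mathfrak t});\,\mathfrak t<\infty\bigr]=G_0(x).
\end{equation}
For $d\le\alpha$ we have $G_0=1$, and (\ref{bal}) is recurrence. For $d>\alpha$ it says that the Riesz kernel is unchanged by balayage onto a neighbourhood of its pole.

\section{A controlled CTRW and its fractional HJB equation}

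Throughout, the terminal pay-off $S_0$ is continuous, not identically zero, and satisfies
\begin{equation}\label{S0}
0\le S_0\le C\psi .
\end{equation}

\begin{defn}\label{walk}
The \emph{controlled CTRW} has waiting times $\gamma_i=X_i-X_{i-1}$ and jumps $\xi_i=u_i^{1/\alpha}(Z_i-Z_{i-1})$. The control $u_i\in[1,K]$ is a Borel function of $(\gamma_j,\xi_j)_{j<i}$. As in \cite{KV}, the number of jumps for the horizon $t$ is $\inf\{n:X_n\ge t\}=\lceil\zeta\rceil$. The optimal pay-off is
\[
S^1(t,y)=\sup_u\E\,S_0\bigl(y+\xi_1+\dots+\xi_{\lceil\zeta\rceil}\bigr).
\]
\end{defn}

Multiplying the waiting times by $\tau^{1/\beta}$ and the jumps by $\tau^{1/\alpha}$ replaces the grid $\mathbb N$ in this definition by $\tau\mathbb N$. Removing the grid gives our main object.

\begin{defn}
In the \emph{limit model} a control is a process $u_s\in[1,K]$, predictable for the filtration of $(X,Z)$, and
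\[
Y_s=y+\int_0^su_r^{1/\alpha}\,dZ_r,\qquad S(t,y)=\sup_u\E\,S_0(Y_\zeta).
\]
We set $S(t,y)=S_0(y)$ for $t\le0$.
\end{defn}

The controller sees the position $Y_s$ and the remaining time $R_s$, but does not know $\zeta$ in advance.

Let $\mathcal G$ be the filtration of $Z$ enlarged at time zero by the whole path of $X$, and let $\Lambda_s=\int_0^su_r\,dr$. For $\lambda\in\R^d$ the process $\exp(i\lambda\cdot Y_s+|\lambda|^\alpha\Lambda_s)$ is a $\mathcal G$-martingale. Optional sampling at the inverse of $\Lambda$ gives the time change representation (cf.\ \cite{RW})
\begin{equation}\label{tc}
Y_s=y+\tilde Z_{\Lambda_s},\qquad \tilde Z\text{ a copy of $Z$ independent of }X .
\end{equation}
Since $s\le\Lambda_s\le Ks$, for Borel $f\ge0$ we obtain
\begin{equation}\label{occ}
\frac1K\,\E\int_0^{\sigma_v}p_a*f(y)\,da\ \le\ \E\int_0^{\sigma_v}f(Y_s)\,ds\ \le\ \E\int_0^{K\sigma_v}p_a*f(y)\,da .
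\end{equation}

We also have $|L\psi|\le C\psi$. For $\alpha<2$ this is seen by splitting the jumps at size $(1+|y|)/2$ and using Taylor's formula for the smaller ones. Hence $e^{-Cs}\psi(Y_s)$ is a $\mathcal G$-supermartingale. As $\zeta$ is $\mathcal G_0$-measurable and has exponential moments,
\begin{equation}\label{short}
S(t,y)\le C\psi(y)\qquad\text{for }t\le2 .
\end{equation}

The DP principle states that, for every control and $0<v<t$,
\begin{equation}\label{dpp}
\E\,S_0(Y_\zeta)\le\E\,S(R_{\sigma_v},Y_{\sigma_v})\le S(t,y).
\end{equation}
The usual proof applies. The expected pay-off is uniformly continuous in $(t,y)$, uniformly in $u$. Indeed, $\zeta_{t+h}-\zeta_t$ is stochastically smaller than $\zeta_h$, and (\ref{tc}) bounds the increments of $Y$ over short intervals. Given the past at $\sigma_v$, the rest of a control is a control for the shifted noise, which gives the first inequality. For the second, divide the state space into countably many small cells, and continue after $\sigma_v$ with a control that is nearly optimal on the cell reached.

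The infinitesimal form of the DP principle is the fractional HJB equation of \cite{KV} for the generators $L^u_\alpha=uL$:
\begin{equation}\label{hjb}
\boxed{\ D_t^{*\beta}S(t,y)=\sup_{1\le u\le K}u\,LS(t,y),\qquad S(0,y)=S_0(y).\ }
\end{equation}
By its solution we always mean the pay-off function $S$. We work with (\ref{dpp}) and need no smoothness of $S$.

\section{Fractional HJB with a small target}

Without control the particle spreads over a distance $t^H$, and the pay-off from that distance has order $t^{-Hd}$. The factor $M(t)$ below is the gain due to control.

\begin{thm}\label{main}
Fix $d$ and $\alpha$. There is a continuous function $\theta=\theta(\beta,K)$ on $(0,1)\times[1,\infty)$ with the following properties.

(a) It is strictly increasing in $K$, and
\[
\theta(\beta,1)=\beta-1,\qquad \lim_{K\to\infty}\theta(\beta,K)=\frac\beta{\beta_c}-1,\qquad \theta(\beta,K)\le\beta-1+Hd\Bigl(1-\frac1K\Bigr).
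\]

(b) Let $S_0\not\equiv0$ be continuous and satisfy (\ref{S0}). For all $t\ge2$, $y\in\R^d$ and $N\ge1$,
\begin{equation}\label{two}
\boxed{\ c_N\one_{\{|y|\le Nt^H\}}\le\frac{t^{Hd}S(t,y)}{M(t)}\le C\omega(t^{-H}y),\qquad
M(t)=\begin{cases}1,&\theta<0,\\ \log t,&\theta=0,\\ t^\theta,&\theta>0.\end{cases}\ }
\end{equation}
In particular $\int S(t,y)\,dy\asymp M(t)$. If $d<\alpha$, then also $\sup_yS(t,y)\asymp t^{-Hd}M(t)$.
\end{thm}

By (a), if $\beta\le\beta_c$ then $\theta<0$ for every $K$. If $\beta>\beta_c$, then $\theta(\beta,\cdot)$ changes sign at exactly one point $K_c(\beta)\in(1,\infty)$. The critical order $\beta_c$ equals $\alpha/(\alpha+1)$ when $d=1<\alpha$, and $1/2$ in all other cases.

\begin{rem}
By scaling, (b) says that for $t=1$, a fixed $y\ne0$ and $\eps\to0$,
\[
\sup_u\PP(|Y_\zeta|\le\eps)\asymp\eps^dM(\eps^{-1/H}).
\]
For example, let $d=1$, $\alpha=2$ and $\beta\le2/3$. The bound on $\sup_yS$ shows that under every control $Y_\zeta$ has a density at most $Ct^{-\beta/2}$. For $\beta>2/3$, such a bound holds uniformly in the control exactly when $K<K_c$.
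\end{rem}

\begin{rem}
For $\beta=1$ and $\alpha=2$, equation (\ref{hjb}) is the filtration equation of Barenblatt and Sivashinskii \cite{BS}. Its solutions with compactly supported nonnegative data decay with an anomalous exponent for \emph{every} $K>1$. See Kamin, Peletier and V\'azquez \cite{KPV}, and Armstrong and Trokhimtchouk \cite{AT} for general uniformly elliptic operators. For controlled random walks the power gain was proved by Gurel-Gurevich, Peres and Zeitouni \cite{GPZ}, and its sharp order was found by Armstrong and Zeitouni \cite{AZ}. These are the results closest to ours.

For $\beta<1$, sharp estimates are known in the linear case $K=1$ \cite{KSVZ,CKKW,JK}. Viscosity solutions of nonlinear Caputo equations are treated in \cite{TY}, and dynamic programming for controlled subdiffusions in \cite{ZC}. We have not found the exponent $\theta$, or either threshold, in the literature.
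\end{rem}

\begin{rem}
Here is an informal reason for the value of $\beta_c$. The deadline usually falls inside a very long wait, which starts without warning. The controller can time the arrival precisely only if the walk is still active just before the deadline, and this has probability of order $t^{\beta-1}$. With a very large $K$ the controller can run to the target and stop there, provided that the path of $Z$ meets it. This has probability of order $t^{-H(d-\chi)}$. The product of the two probabilities is of larger order than $t^{-Hd}$ exactly when $\beta>\beta_c$.
\end{rem}

\section{The DP equation over one change of scale}

We stop the process when the remaining time passes a random level that the controller cannot see. This bounds the rate of stopping, so that (\ref{occ}) can take the place of regularity theory.

Let $\ell$ be uniform on $(1/4,1/2)$ and independent of $(X,Z)$, and let $\sigma=\sigma_{\ell t}$. We add $\ell$ to $\mathcal G_0$, but controls do not depend on it. For Borel $\Phi\ge0$ on $\R\times\R^d$ and $t>0$, put
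\[
\T^u\Phi(t,y)=\E\,\Phi(R_\sigma,Y_\sigma),\qquad \T\Phi=\sup_u\T^u\Phi .
\]
The operator $\T$ is monotone, positively homogeneous and subadditive. Averaging (\ref{dpp}) over the level gives
\begin{equation}\label{STS}
\boxed{\ S=\T S\quad\text{for }t>0.\ }
\end{equation}
Define $T^u_\kappa F(x)=\T^uF^{[\kappa]}(1,x)$ and $T_\kappa F=\sup_uT^u_\kappa F$. By scaling, $\T F^{[\kappa]}=(T_\kappa F)^{[\kappa]}$. We only use exponents
\[
\kappa\le\kappa_1:=1-\beta+Hd .
\]
In Sections 5--7 the process starts from $(t,y)=(1,x)$. All estimates of the present section are uniform for $(\beta,K,\kappa)$ in compact sets.

The compensation formula for the jumps of $X$ gives
\begin{gather}
\E\,\Phi(R_\sigma,Y_\sigma)=\E\int_0^\zeta\!\!\int_{-\infty}^{R_s}k(R_s,r)\,\Phi(r,Y_s)\,dr\,ds,\label{comp}\\
k(v,r)=4c_\beta(v-r)^{-1-\beta}\,\bigl|(r,v)\cap(\tfrac14,\tfrac12)\bigr| .\nonumber
\end{gather}
The kernel $k$ vanishes for $v\le1/4$ and is at most $C\min((v-r)^{-\beta},(v-r)^{-1-\beta})$. Integrate over $r$ and use (\ref{occ}). For $b<1$ and $f\ge0$ this gives
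\begin{equation}\label{up}
\E\bigl[(1+R_\sigma^{-b}\one_{\{R_\sigma>0\}})f(Y_\sigma)\bigr]\le C\,g*f(x),\qquad g=\int_0^\infty\PP(K\zeta_1>a)\,p_a\,da .
\end{equation}
In particular $Y_\sigma$ has a density, so $T_\kappa F$ does not change when $F$ is changed on a null set. Next, $k\ge c$ for $v\in[1/2,1]$ and $r\in[-1,1/4]$. The lower bound in (\ref{occ}) for $\sigma_{1/2}$ therefore gives
\begin{equation}\label{low}
\E\,\Phi(R_\sigma,Y_\sigma)\ge c_N\int_{-1}^{1/4}\!\!\int_{B_N}\Phi(r,z)\,dz\,dr\qquad\text{for }|x|\le N .
\end{equation}
Both estimates hold for every control.

The function $g$ is radially decreasing. By (\ref{heat}), $g(z)\le C_q|z|^{-q}$ whenever $0\le q\le d+\alpha$ and $q>d-\alpha$. So $g\le C\omega$, and $g=o(\omega)$ at zero and at infinity. If $d<\alpha$, then $g$ is bounded. For any $r>0$,
\begin{equation}\label{split}
g*f(x)\le g(r)\|f\|_1+\Bigl(\sup_{x+B_r}f\Bigr)\int_{B_r}g .
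\end{equation}
Taking $r=|x|/2$ shows that $g*\omega=o(\omega)$ at zero, and that
\begin{equation}\label{conv}
g*f\le C\omega\quad\text{if}\quad\|f\|_1\le C\ \text{ and }\ f(z)\le|z|^{-d}\min(1,|z|^{-\rho}).
\end{equation}
This covers $f=\omega$.

\begin{lem}\label{basic}
Let $\kappa\le\kappa'\le\kappa_1$ and $F\in\B$.
\begin{enumerate}
\item[(i)] We have $T_\kappa\omega\le Cg*\omega\le C\omega$. There are $\eta\in(0,1)$ and a compact annulus $A\subset\R^d_*$ such that $T_\kappa\omega\le\eta\omega+C\one_A$.
\item[(ii)] $2^{\kappa'-\kappa}T_\kappa F\le T_{\kappa'}F\le T_\kappa F+C(\kappa'-\kappa)\|F\|\omega$.
\item[(iii)] If $F\le\omega$ and $\|F\|_1\to0$, then $T_\kappa F\to0$ locally uniformly on $\R^d_*$.
\item[(iv)] For every control and every Borel $Q\ge0$, we have $T^u_\kappa Q\ge c_N\int_{B_N}Q$ on $B_N$.
\item[(v)] $T_\kappa F(x)$ is jointly continuous in $(\beta,K,\kappa,x)$ for $x\ne0$.
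\end{enumerate}
\end{lem}

\begin{proof}
The first inequality in (ii) holds because $R_\sigma\le1/2$. So in (i) and (iii) we may take $\kappa=\kappa_1$.

(i) Put $b=1-\beta+H\rho<1$. For $0<r\le1$,
\[
\omega^{[\kappa_1]}(r,z)\le r^{-b}\omega(z),\qquad \omega^{[\kappa_1]}(r,z)\le r^{\beta-1+H\rho}|z|^{-d-\rho}.
\]
The first bound and (\ref{up}) give $T_{\kappa_1}\omega\le Cg*\omega$. This is at most $C\omega$ everywhere and is $o(\omega)$ at zero. Now let $|x|\ge1$. By the second bound and (\ref{harm}), the event $|Y_\sigma-x|\le\delta|x|$ contributes at most $2^{-H\rho}(1-\delta)^{-d-\rho}\omega(x)$. Fix $\delta>0$ so that this coefficient is less than one. By (\ref{up}), the complementary event contributes at most $Cg(\delta|x|)\|\omega\|_1$, which is $o(\omega(x))$ at infinity.

(ii) Use $r^{-\kappa'}-r^{-\kappa}\le(\kappa'-\kappa)r^{-\kappa_1}\log(1/r)$, and apply (\ref{up}) with an exponent $b'\in(b,1)$.

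(iii) The part of (\ref{comp}) with $R_s-r<\delta<1/8$ contributes at most $C\delta^{1-\beta}\omega(x)$. On the rest $k\le C_\delta$, and the contribution is at most $C_\delta\,g*f(x)$, where $f=\int_0^1F^{[\kappa_1]}(r,\cdot)\,dr$. Here $f\le C\omega$ and $\|f\|_1=\|F\|_1/\beta$. By (\ref{split}) with small $r$, $g*f\to0$ locally uniformly on $\R^d_*$. Finally let $\delta\to0$.

(iv) Apply (\ref{low}), keeping only $r\in[1/8,1/4]$.

(v) We have $|T_\kappa F-T_\kappa F'|\le T_\kappa|F-F'|$. By (iii) it therefore suffices to treat $F\in C_c(\R^d_*)$. Multiply $F^{[\kappa]}(r,z)$ by a continuous cutoff in $r$ that vanishes for $r\le\delta$ and equals one for $r\ge2\delta$. By (\ref{up}) the error is at most $C\delta^{b'-b}\omega(x)$. The truncated integrand is bounded and uniformly continuous in $(r,z)$ and in the parameters.

It remains to see that $(R_\sigma,Y_\sigma)$ is continuous in probability in $(\beta,K,x)$, uniformly in the control. A change of $x$ translates $Y$. If controls are written as $u=1+(K-1)\bar u$ with $\bar u\in[0,1]$, a small change of $K$ changes the integrand of $dZ$ uniformly little. Lastly, in the construction (\ref{poisson}) both $X_s$ and $X_{s-}$ are continuous in $\beta$, and almost surely $X_{\sigma-}<1-\ell<X_\sigma$. So almost surely a small enough change of $\beta$ leaves $\sigma$ unchanged and moves $R_\sigma$ little.
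\end{proof}

\section{The self-similar pay-off}

We look for a solution of $\Phi=\T\Phi$ of the form $F^{[\kappa]}$, that is, for a fixed point of $T_\kappa$. The scheme follows the theory of principal eigenvalues as used in \cite{AT}. Compactness is replaced by upper and lower limits, in the manner of \cite{BP}.

Call $F\in\B$ a \emph{subsolution for $\kappa$} if $\|F\|_1>0$ and $F\le T_\kappa F$. Call a Borel function $G$ a \emph{supersolution for $\kappa$} if on $\R^d_*$ it is locally bounded above, locally bounded below by positive constants, and satisfies $T_\kappa G\le G$.

\begin{lem}\label{compare}
Let $F$ be a subsolution for $\kappa$ and $G$ a supersolution for $\kappa'$. Then $\kappa'\le\kappa$. If $\kappa'=\kappa$, then $F$ is almost everywhere a positive multiple of $G$.
\end{lem}

\begin{proof}
First let $\kappa'=\kappa$. Put $m=\sup_AF/G$ and $P=(F-mG)_+\in\B$. Then $F\le T_\kappa F\le T_\kappa P+mG$, so $P\le T_\kappa P$. By Lemma \ref{basic}(i), $P\le\eta\|P\|\omega$ off $A$, while $P=0$ on $A$. Hence $P=0$. Thus $Q=mG-F\ge0$ and $m>0$.

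Suppose that $Q$ is not almost everywhere zero. By Lemma \ref{basic}(iv), on $A$ and for all controls,
\[
T_\kappa^uF=mT_\kappa^uG-T_\kappa^uQ\le mG-c .
\]
So $F\le mG-c$ on $A$, against the definition of $m$.

If $\kappa'>\kappa$, then $F\le2^{\kappa'-\kappa}F\le T_{\kappa'}F$. The first part gives $F=mG$ almost everywhere. Then $2^{\kappa'-\kappa}F\le mT_{\kappa'}G\le F$ almost everywhere, which is impossible.
\end{proof}

\begin{lem}\label{stable}
Let $T_n$ and $T$ be the operators with parameters $(\beta_n,K_n,\kappa^n)\to(\beta,K,\kappa)$. Suppose that $F_n\in\B$, $\|F_n\|=1$ and $F_n=T_nF_n+\eps_n\omega$, where $\eps_n\to0$. Then $T$ has a positive continuous fixed point in $\B$.
\end{lem}

\begin{proof}
We use the parts of Lemma \ref{basic}. Off $A$ we have $F_n\le(\eta+\eps_n)\omega$, so $\sup_AF_n/\omega=1$ for large $n$. By (iii), $\|F_n\|_1\ge c$. Since $F_n\le\omega$, at least half of this mass lies in a fixed ball. By (iv), $\underline F=\liminf F_n$ is locally bounded away from zero.

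Let $\overline F=\limsup F_n$ and $F^j=\sup_{n\ge j}F_n$. By (v),
\[
\overline F\le\lim_nT_nF^j=TF^j\le T\overline F+T(F^j-\overline F).
\]
The last term tends to zero as $j\to\infty$, by (iii). So $\overline F$ is a subsolution. The same argument with $\inf_{n\ge j}F_n$ shows that $\underline F$ is a supersolution. Lemma \ref{compare} gives $\overline F=m\underline F$ almost everywhere, and hence $\overline F\le T\overline F=mT\underline F\le\overline F$ almost everywhere. The function $T\overline F$ is the required fixed point.
\end{proof}

To construct a fixed point, let $I$ be the set of $\kappa\le\kappa_1$ for which some $G\in\B$ satisfies $T_\kappa G+\omega\le G$. By Lemma \ref{basic}(i) and (ii), $I$ is an interval, and it contains all sufficiently negative $\kappa$, with $G=2\omega$. It does not contain $\kappa_1$, because (\ref{harm}) gives $\int T^u_{\kappa_1}G=\int G$ for a constant control.

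If $G$ shows that $\kappa\in I$, then by Lemma \ref{basic}(ii) the function $2G$ shows that $\kappa'\in I$ for every $\kappa'\in[\kappa,\kappa_1]$ such that
\begin{equation}\label{open}
2C(\kappa'-\kappa)\|G\|\le1 .
\end{equation}
Therefore $I=(-\infty,\kappa_*)$ for some $\kappa_*\le\kappa_1$.

For $\kappa\in I$, the iterates of $G\mapsto T_\kappa G+\omega$ started from zero increase to a solution $G_\kappa\in\B$ of $G_\kappa=T_\kappa G_\kappa+\omega$. Since $\kappa_*\notin I$, condition (\ref{open}) fails for $G_\kappa$ and $\kappa'=\kappa_*$. So $\|G_\kappa\|\to\infty$ as $\kappa\uparrow\kappa_*$. Lemma \ref{stable}, applied to $G_\kappa/\|G_\kappa\|$, yields a positive continuous $F_*\in\B$ with
\begin{equation}\label{eig}
\boxed{\ T_{\kappa_*}F_*=F_*.\ }
\end{equation}
We define
\[
\theta(\beta,K)=Hd-\kappa_*(\beta,K).
\]
By Lemma \ref{compare}, a subsolution for $\kappa$ proves that $\kappa_*\le\kappa$, and a supersolution proves that $\kappa_*\ge\kappa$. In particular $\kappa_*$ is the only exponent with a positive continuous fixed point in $\B$, and it does not depend on $\rho$.

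\section{The exponent as a function of the control range}

In this section we prove Theorem \ref{main}(a). Put $\kappa_\infty=1-\beta+H(d-\chi)$, and note that $Hd-\kappa_\infty=\beta/\beta_c-1$.

\subsection{Two supersolutions}

We have $G_0^{[\kappa_\infty]}(r,z)=r^{\beta-1}G_0(z)$. The variables $\sigma$ and $R_\sigma$ are $\mathcal G_0$-measurable. Since $G_0$ is excessive, optional sampling in (\ref{tc}) gives $\E[G_0(Y_\sigma)\mid\mathcal G_0]\le G_0(x)$. By (\ref{harm}), $G_0$ is a supersolution for $\kappa_\infty$. So $\kappa_*\ge\kappa_\infty$.

For the second supersolution, let $q=(1-1/K)d/\alpha$ and $w(a,z)=a^qp_{Ka}(z)$. For $\alpha=2$ this is the Gaussian barrier of \cite{AT}. The function $a^{d/\alpha}p_{Ka}(z)$ is nondecreasing in $a$, so for $u\in[1,K]$
\[
\partial_aw-uLw=a^q\Bigl(\frac qa\,p_{Ka}+\Bigl(1-\frac uK\Bigr)\partial_a[p_{Ka}]\Bigr)\ge0 .
\]
By It\^o's formula, $\E[w(a-\sigma,Y_\sigma)\mid\mathcal G_0]\le w(a,x)$ on $\{\sigma<a\}$.

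Let $f_a$ be the density of $X_a$. The process $f_{a-s}(R_s)$, $s<a$, is a nonnegative martingale, so $\E[f_{a-\sigma}(R_\sigma);\sigma<a]\le f_a(1)$. Hence $W(t,y)=\int_0^\infty w(a,y)f_a(t)\,da$ satisfies
\[
\E\,W(R_\sigma,Y_\sigma)=\int_0^\infty\E\bigl[w(a-\sigma,Y_\sigma)f_{a-\sigma}(R_\sigma);\,\sigma<a\bigr]\,da\le W(1,x).
\]
The function $G=W(1,\cdot)$ is positive and radially decreasing. It is finite on $\R^d_*$ by (\ref{heat}), since $X_1$ has all negative moments. Scaling gives $W=G^{[\kappa]}$ with $\kappa=1-\beta+Hd/K$, so $G$ is a supersolution for this exponent. Altogether,
\begin{equation}\label{bounds}
\max\bigl(\kappa_\infty,\ 1-\beta+Hd/K\bigr)\le\kappa_*\le1-\beta+Hd .
\end{equation}
This gives the value of $\theta$ at $K=1$ and the upper bound in Theorem \ref{main}(a).

\subsection{Continuity and strict monotonicity}

Let $(\beta_n,K_n)\to(\beta,K)$. The numbers $\kappa_*(\beta_n,K_n)$ are bounded by (\ref{bounds}). By Lemma \ref{stable} with $\eps_n=0$, each of their limit points equals $\kappa_*(\beta,K)$. So $\kappa_*$ is continuous.

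Multiplying a control by $m>0$ multiplies $Y-x$ by $m^{1/\alpha}$. Consequently, passing from the control range $[1,K]$ to $[m,mK]$ only dilates space. Let $K'=mK$ with $m>1$, and let $\kappa_*$ and $F_*$ belong to $K$. Both $F_*$ and $F_*(m^{-1/\alpha}\,\cdot)$ are subsolutions for $\kappa_*$ with the range $[1,K']$. So $\kappa_*(K')\le\kappa_*(K)$.

If equality held, Lemma \ref{compare} would make these two functions proportional. The masses of $F_*$ in the annuli $m^{n/\alpha}\le|x|<m^{(n+1)/\alpha}$, $n\in\mathbb Z$, would then form a two-sided geometric progression. This is impossible, since $F_*$ is positive and integrable.

\subsection{A large control range}

Let $\kappa\in(\kappa_\infty,\kappa_1]$. We construct a subsolution for $\kappa$ when $K$ is large, using the fast-then-slow strategy of \cite{GPZ}.

Put $b=\kappa-H(d-\chi)>1-\beta$. By (\ref{harm}) there is $\delta\in(0,1)$ such that
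\[
\lambda:=\E\bigl[R_\sigma^{-b};\,R_\sigma>\delta^{1/H}\bigr]>1 .
\]
Let $G_N=\min(G_0,N)$ and $F_N=G_N\one_{B_1}$ for $N\ge1$. The function $F_N\in\B$ is lower semicontinuous. Also $F_N^{[\kappa]}(r,z)\ge r^{-b}G_N(z)$ for $|z|\le\delta$ and $\delta^{1/H}<r<1$.

Let the control $u^n$ equal $n$ until $Y$ enters $\overline B_\delta$, and $1/n$ afterwards. In the representation (\ref{tc}) let $\mathfrak t$ be the entrance time of $x+\tilde Z$ into $\overline B_\delta$. If $\mathfrak t\le n\sigma$, then $\mathfrak t\le\Lambda_\sigma\le\mathfrak t+\sigma/n$. The joint law of $(\tilde Z,X,\ell)$ does not depend on $n$. Right continuity, independence and Fatou's lemma therefore give
\begin{equation}\label{fast}
\liminf_nT_\kappa^{u^n}F_N(x)\ge\lambda\,\E\bigl[G_N(x+\tilde Z_{\mathfrak t});\,\mathfrak t<\infty\bigr].
\end{equation}

For $\delta\le|x|\le1$, the right side increases to $\lambda G_0(x)$ as $N\to\infty$, by (\ref{bal}). So $T_\kappa^uF_N(x)>G_0(x)$ for some $N$ and some control $u$. For a fixed process $u$ the left side is lower semicontinuous in $x$ and nondecreasing in $N$. By compactness, one $N$ and finitely many controls serve for the whole annulus.

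Fix this $N$. For $|x|\le\delta$ the right side of (\ref{fast}) is $\lambda G_N(x)>G_N(x)$, and again finitely many controls suffice. Thus $F_N$ is a subsolution for some control range $[1/n,n]$. After a dilation of space we obtain $\kappa_*(n^2)\le\kappa$. Hence $\kappa_*\to\kappa_\infty$ as $K\to\infty$, and Theorem \ref{main}(a) is proved.

\section{Fractional HJB for large times}

We now prove Theorem \ref{main}(b). Write
\[
x=t^{-H}y,\qquad V=S\,\one_{\{t>1\}},\qquad \Omega=\omega^{[Hd]},\qquad \Phi=F_*^{[\kappa_*]} .
\]
By (\ref{eig}) and Lemma \ref{basic}(i),
\begin{equation}\label{facts}
\T\Phi=\Phi\le Ct^\theta\Omega,\qquad \T\Omega\le\eta\Omega+Ct^{-Hd}\one_A(x)\le\eta\Omega+Ct^{-\theta}\Phi .
\end{equation}
We use the following comparison principle, for nonnegative functions and $y\ne0$. If $U\le\T U+Q$ and $W\ge\T W+Q$ for $t>1$, and $U\le W$ for $t\le1$, then $U\le W$ for all $t$. It follows by induction over the ranges $t\le2^n$, because $R_\sigma\le t/2$.

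\subsection{The upper bound}

For $t\ge1$ the functions $\psi_t(z)=t^{Hd}\psi(t^Hz)$ satisfy the hypotheses of (\ref{conv}), uniformly in $t$. By (\ref{short}), $S\le V+C\psi$. So (\ref{STS}), scaling and (\ref{up}) give, for $t>1$,
\begin{equation}\label{Vup}
V\le\T V+Ct^{-Hd}g*\psi_t(x)\le\T V+C\Omega .
\end{equation}
Let $h(t)=C_1\int_{1/2}^{\max(t,1/2)}r^{-\theta-1}dr$ and $W=\Omega+h\Phi$. As $h$ is nondecreasing, $\T(h\Phi)\le h(t/2)\Phi$. For $t>1$ we have $h(t)-h(t/2)=cC_1t^{-\theta}$. If $C_1$ is large, (\ref{facts}) gives $W\ge\T W+(1-\eta)\Omega$ for $t>1$. By comparison,
\[
V\le CW\le C\bigl(1+t^\theta h(t)\bigr)\Omega\le C\Bigl(1+\int_1^{2t}s^{\theta-1}ds\Bigr)\Omega .
\]
This is the upper bound in (\ref{two}).

Inserting it into the first inequality of (\ref{Vup}) gives $S(t,y)\le CM(t)t^{-Hd}g*(\omega+\psi_t)(x)$ for $t\ge2$ and all $y$. If $d<\alpha$, then $g$ is bounded, and the upper bound for $\sup_yS$ follows.

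\subsection{The lower bound}

Take $N$ so large that $A\subset B_N$ and $\int_{B_N}S_0>0$. By scaling and (\ref{low}), for $t>1$, $|x|\le N$ and every control,
\[
\E\bigl[S_0(Y_\sigma);\,R_\sigma\le0\bigr]\ge c_N\int_{B_N}S_0(t^Hz)\,dz\ge c_Nt^{-Hd}.
\]
Hence (\ref{STS}) gives
\begin{equation}\label{Vlow}
V\ge\T V+c_Nt^{-Hd}\one_{\{|x|\le N\}}\qquad\text{for }t>1 .
\end{equation}
This proves the lower bound if $\theta<0$, and also on bounded time intervals if $\theta\ge0$.

Let $\theta\ge0$. By (\ref{facts}) and (\ref{Vlow}), for large $C_2$ the function $W'=C_2V+\Omega$ satisfies $W'\ge\T W'+(1-\eta)\Omega$ for $t>1$. Put $\tilde h(t)=0$ for $t\le1$. For $t>1$ put $\tilde h(t)=1$ if $\theta>0$, and $\tilde h(t)=\log t$ if $\theta=0$. For $t>1$ and $0<r<t$, the bound $\Phi(r,\cdot)\le Cr^\theta\Omega(r,\cdot)$ gives in both cases
\[
\bigl(\tilde h(t)-\tilde h(r)\bigr)\Phi(r,z)\le C(t/r)^{1-\beta}\Omega(r,z)=Ct^{1-\beta}\omega^{[\kappa_1]}(r,z).
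\]
Using $\Phi=\T\Phi$ and $T_{\kappa_1}\omega\le C\omega$, we obtain
\[
\tilde h\Phi\le\T(\tilde h\Phi)+Ct^{1-\beta}\T\omega^{[\kappa_1]}\le\T(\tilde h\Phi)+C\Omega\qquad\text{for }t>1 .
\]
By comparison $\tilde h\Phi\le CW'$. That is,
\[
S(t,y)\ge t^{-Hd}\bigl(cM(t)F_*(x)-C\omega(x)\bigr)\qquad\text{for }t\ge2 .
\]
Since $M(t)\to\infty$, this gives $S\ge cM(t)t^{-Hd}$ for $x\in A$ and large $t$. Apply (\ref{STS}) and (\ref{low}) once more, keeping only remaining times in $[t/8,t/4]$. This extends the bound to all $|x|\le N$ and completes the proof of Theorem \ref{main}. \hfill Q.E.D.

\section{The critical curve}

\begin{thm}\label{curve}
The function $K_c$ is continuous and nonincreasing on $(\beta_c,1)$, and
\[
\boxed{\ \lim_{\beta\downarrow\beta_c}K_c(\beta)=\infty,\qquad\lim_{\beta\uparrow1}K_c(\beta)=1,\qquad K_c(\beta)\ge\frac{d\beta}{(d+\alpha)\beta-\alpha}.\ }
\]
\end{thm}

The second limit shows how the threshold disappears in the classical case.

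\begin{proof}
Continuity, the first limit and the lower bound follow from Theorem \ref{main}(a) and the joint continuity of $\theta$.

\emph{Monotonicity.} Let $\beta'<\beta$, and let $X''$ be an independent $(\beta'/\beta)$-stable subordinator with passage times $\zeta''_t$. Then $X'=X''\circ X$ is $\beta'$-stable, and it passes $t$ when $X$ passes $\zeta''_t$. For a fixed path of $X''$, a control for $(X',Z)$ is a control for $(X,Z)$. So the pay-off $S'$ of order $\beta'$ satisfies $S'(t,y)\le\E\,S(\zeta_t'',y)$.

If $\theta(\beta,K)<0$, then $\int S(t,y)\,dy$ is bounded in $t$. The same then holds for $S'$, and $\theta(\beta',K)<0$ by Theorem \ref{main}(b). Hence $K_c$ is nonincreasing.

\emph{The limit $\beta\uparrow1$.} Fix $K>1$. For controls that depend only on $Z$, put
\[
\tilde T^uF(x)=\E\bigl[\ell^{-d/\alpha}F(\ell^{-1/\alpha}Y_{1-\ell})\bigr],\qquad\tilde T=\sup_u\tilde T^u .
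\]
This is $T_{Hd}$ for $\beta=1$ and $X_s=s$. By (\ref{tc}), estimate (\ref{up}) holds in this case with $\zeta_1=1$. The proof of Lemma \ref{basic}(i) then gives $\tilde T\omega\le\omega+C\one_A$ for some compact annulus $A$.

Let $F_0=\max(p_1,p_K)$. Use a constant control $1$ or $K$ up to time $1/2$. After that, use the value $u\in\{1,K\}$ that maximises $p_{u/2}(Y_{1/2})$. The semigroup property gives
\[
\tilde TF_0\ge\max_{u\in\{1,K\}}p_{u/2}*\max(p_{1/2},p_{K/2})>F_0 .
\]
The middle expression is continuous. The last inequality is strict because $p_{1/2}-p_{K/2}$ takes both signs. For small $\eps>0$, the function $F=(F_0-\eps\omega)_+$ is a nonzero element of $C_c(\R^d_*)$, and
\[
\tilde TF\ge\tilde TF_0-\eps\omega-C\eps\one_A>F_0-\eps\omega .
\]
Thus $\tilde TF>F$ on the support of $F$.

As $\beta\to1$, we have $(\sigma,R_\sigma)\to(1-\ell,\ell)$ in probability, and $Y$ is almost surely continuous at $1-\ell$. By Fatou's lemma, $\liminf T^u_{Hd}F(x')\ge\tilde T^uF(x)$ as $\beta\to1$ and $x'\to x$. By compactness of its support, $F$ is a subsolution for $Hd$ when $\beta$ is close to one. Then $\theta(\beta,K)\ge0$, that is, $K_c(\beta)\le K$.
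\end{proof}

\section{The controlled CTRW before the limit}

A fixed target shrinks to a point under scaling, so a result for the walk itself needs a separate argument.

\begin{thm}\label{discrete}
Let $S^1$ be the pay-off of the walk with stable waiting times and jumps in Definition \ref{walk}, with $S_0$ as in Theorem \ref{main}. Let $t\to\infty$, with $t^{-H}y$ in a compact subset of $\R^d_*$. Then, uniformly in such $y$,
\[
\boxed{\ S^1(t,y)\asymp t^{-Hd}\ \text{ if }\theta<0,\qquad S^1(t,y)=t^{-Hd+\theta+o(1)}\ \text{ if }\theta\ge0.\ }
\]
\end{thm}

\begin{proof}
A control of the walk is a control of the limit model that is constant on the intervals $(i-1,i]$, and the walk ends at $Y_{\lceil\zeta\rceil}$. Since $e^{-Cs}\psi(Y_s)$ is a $\mathcal G$-supermartingale, $\E\,S_0(Y_{\lceil\zeta\rceil})\le C\,\E\,\psi(Y_\zeta)$. Theorem \ref{main} for the pay-off $\psi$ gives the upper bounds.

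The control $u\equiv1$ gives $S^1\ge\E\,p_{\lceil\zeta\rceil}*S_0$. This is locally bounded away from zero for $t>0$, and it is at least $ct^{-Hd}$ in the stated range. Only the lower bound for $\theta>0$ remains.

\emph{A strict subsolution.} Fix $\kappa\in(\kappa_*,\kappa_1)$. Let $\omega'$ be the weight defined with $\rho/2$ in place of $\rho$. Then $F_*=o(\omega')$ at zero and at infinity, so $F=(F_*-\eps\omega')_+\in C_c(\R^d_*)$. Lemma \ref{basic}(i) for $\omega'$ gives $T_\kappa\omega'\le\omega'+CF_*$. For small $\eps>0$, $F$ is positive on the given compact set, and
\[
T_\kappa F\ge(2^{\kappa-\kappa_*}-C\eps)F_*-\eps\omega'>F_*-\eps\omega' .
\]
So $T_\kappa F>F$ on the support of $F$.

Let $\phi$ be $F^{[\kappa]}$ multiplied by the cutoff at level $\delta$ used in Lemma \ref{basic}(v). It is bounded and uniformly continuous. By monotone convergence and compactness, there are $\delta\in(0,1/4)$ and finitely many controls $u^j$ such that
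\begin{equation}\label{margin}
\max_j\T^{u^j}\phi(1,x)\ge F(x)+\delta\qquad\text{on the support of }F .
\end{equation}

\emph{Passage to the grid.} Dividing waiting times by $t$ and jumps by $t^H$ puts the walk on the grid $\tau\mathbb N$, with $\tau=t^{-\beta}$ and horizon $1$. Each $u^j$ is a limit as $\tau\to0$ of controls of this walk, in $ds\times\PP$-measure on bounded intervals. To see this, approximate $u^j$ by piecewise constant controls whose values are continuous functions of finitely many earlier values of $(X,Z)$, and round all the times up to the grid.

The corresponding positions $Y^\tau$ converge to $Y$ locally uniformly in probability. The walk first has $R\le\ell$ at the first grid point $\sigma^\tau\ge\sigma$. By right continuity, $(R_{\sigma^\tau},Y^\tau_{\sigma^\tau})\to(R_\sigma,Y_\sigma)$ in probability. The starting point only translates the paths. So there is $t_0$ such that, for $t\ge t_0$, (\ref{margin}) holds for the walk with right side $F(x)$.

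\emph{Iteration.} Undo the scaling, and let $n$ be the first integer with $R_n\le\ell t$. For $t\ge t_0$ and every $y$, we have found a control of the walk with
\[
\E\bigl[F^{[\kappa]}(R_n,Y_n);\,\delta t<R_n\le t/2\bigr]\ge F^{[\kappa]}(t,y).
\]
Discrete dynamic programming gives $S^1(t,y)\ge\E[S^1(R_n,Y_n);R_n>0]$. Choose $c>0$ with $S^1\ge cF^{[\kappa]}$ for $\delta t_0\le t\le t_0$. By induction over the ranges $t\le2^jt_0$, the same inequality holds for all $t\ge t_0$. As $\kappa$ can be taken arbitrarily close to $\kappa_*=Hd-\theta$, the theorem follows.
\end{proof}

\section{Further research}

The ratio $K_c$ is characterised by the eigenvalue problem (\ref{eig}), and we have no closed formula for it. We have not proved that the ratio in (\ref{two}) converges, nor that the logarithm at $K_c$ is present for the walk before the limit. Theorem \ref{discrete} uses exactly stable laws, and it would be natural to extend it to their domains of attraction. One could also control the covariance matrix or the spectral measure of the jumps, as the setting of \cite{KV} allows. The time change (\ref{tc}) is then unavailable, and the critical order remains to be found.

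\begin{thebibliography}{99}
\bibitem{AT} S. N. Armstrong and M. Trokhimtchouk, Long-time asymptotics for fully nonlinear homogeneous parabolic equations, Calc. Var. Partial Differential Equations 38 (2010), 521--540.
\bibitem{AZ} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, Ann. Appl. Probab. 26 (2016), 1467--1494.
\bibitem{BS} G. I. Barenblatt and G. I. Sivashinskii, Self-similar solutions of the second kind in nonlinear filtration, J. Appl. Math. Mech. 33 (1969), 836--845.
\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, RAIRO Mod\'el. Math. Anal. Num\'er. 21 (1987), 557--579.
\bibitem{Be} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{BG} R. M. Blumenthal and R. K. Getoor, Some theorems on stable processes, Trans. Amer. Math. Soc. 95 (1960), 263--273.
\bibitem{CKKW} Z.-Q. Chen, P. Kim, T. Kumagai and J. Wang, Heat kernel estimates for time fractional equations, arXiv:1708.05863.
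\bibitem{GPZ} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, arXiv:1309.4512.
\bibitem{JK} I. Johnston and V. Kolokoltsov, Green's function estimates for time fractional evolution equations, arXiv:1906.12157.
\bibitem{KPV} S. Kamin, L. A. Peletier and J. L. V\'azquez, On the Barenblatt equation of elasto-plastic filtration, Indiana Univ. Math. J. 40 (1991), 1333--1362.
\bibitem{KSVZ} J. Kemppainen, J. Siljander, V. Vergara and R. Zacher, Decay estimates for time-fractional and other non-local in time subdiffusion equations in $\R^d$, arXiv:1403.1737.
\bibitem{KV} V. Kolokoltsov and M. Veretennikova, Controlled continuous time random walks and fractional Hamilton Jacobi Bellman equations, arXiv:1203.6333.
\bibitem{La} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.
\bibitem{MS} M. M. Meerschaert and A. Sikorskii, \emph{Stochastic Models for Fractional Calculus}, De Gruyter, 2012.
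\bibitem{RW} J. Rosi\'nski and W. A. Woyczy\'nski, On It\^o stochastic integration with respect to $p$-stable motion: inner clock, integrability of sample paths, double and multiple integrals, Ann. Probab. 14 (1986), 271--286.
\bibitem{TY} E. Topp and M. Yangari, Existence and uniqueness for parabolic problems with Caputo time derivative, J. Differential Equations 262 (2017), 6018--6046.
\bibitem{ZC} S. Zhang and Z.-Q. Chen, Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions, arXiv:2612.47124.
\end{thebibliography}

\end{document}
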